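# How Much of the Duality Gap Do $k$ Generators Close? Random Integer Programs with Large Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The optimal value of a linear program is certified by a dual vector. For the integer program (IP)
$$z^{IP}=\min\{cx: Ax=b,\ x\in\mathbb Z^n_+\},\qquad A=(a_1,\dots,a_n)\in\mathbb Z_+^{m\times n},$$
dual vectors certify only the value $z^{LP}$ of the LP relaxation. Better bounds come from subadditive functions. If $F$ is subadditive, $F(0)=0$ and $F(a_j)\le c_j$ for all $j$, then $F(b)\le z^{IP}$. When equality holds, $F$ is an *optimal subadditive function* (OSF). Klabjan (2002, 2007) showed that a feasible IP has an OSF of the following form.

**Definition 1.** *The generator set of $\alpha\in\mathbb R^m$ is $E=E(\alpha)=\{j:\alpha a_j>c_j\}$. The generator subadditive function of $\alpha$ is*
$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{j\in E}(\alpha a_j-c_j)x_j: A_Ex\le d,\ x\in\mathbb Z_+^E\Big\},\qquad d\in\mathbb Z^m_+ .$$

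Evaluating $F_\alpha$ means solving an IP with $|E|$ variables, so the approach depends on $E$ being small. Klabjan (2002) found small generator sets in set partitioning experiments. Moazzez and Cheung (2014) tested such functions as optimality certificates for knapsack problems, and Angulo et al. (2024) extended them to conic programs. We ask what can be certified with a given number of generators. Let
$$z_k=\sup\{F_\alpha(b): |E(\alpha)|\le k\},$$
so that $z^{LP}=z_0\le z_1\le\dots\le z_n=z^{IP}$. *How does this sequence climb from $z^{LP}$ to $z^{IP}$?*

We answer the question for random IPs. The entries of $A$ are uniform on $\{0,\dots,R-1\}$, the costs are exponential, there are sufficiently many columns, and $b$ is random, large and nearly proportional to the all-ones vector $\mathbf 1$. Let $R\sqrt m\to\infty$ and $k\le n/40$. The share of the gap closed by $k$ generators tends to $0$ for $k\le m^{3/2}$ and to $1$ for $k\ge Rm^2$. In between it is
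$$\left(\frac{\log(k/m^{3/2})}{\log(R\sqrt m)}\right)^2+o(1).$$
If $n\ge Rm^2$, the smallest generator set of an OSF has $(Rm^2)^{1+o(1)}$ columns, however large $n$ is. No relation between $m$ and $R$ is assumed, so the results include both equality knapsacks and large 0/1 matrices. They do not include set partitioning, where $b=\mathbf 1$.

We also determine the gap itself, with its leading constant. Earlier work on random IPs with many columns gives orders of magnitude, for the related model with binary variables and inequality constraints. Lueker (1982) and Dyer and Frieze (1989) proved bounds of order $\log^2n/n$ for fixed $m$. Borst et al. (2023) proved bounds $\mathrm{poly}(m)\log^2n/n$ that allow discrete entries. Aliev et al. (2017) treat random equality knapsacks with a fixed number of columns. We know of no earlier published asymptotic formula for the gap with growing $m$, and of no estimate of $z_k$.

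Closest to our method is the work of Hermon and Olesker-Taylor (2021). They show that distances in random abelian Cayley graphs are determined by counting lattice points. Their generators are uniform on the group and have equal weights. Our columns have unequal weights and may range over a vanishing part of the group, and the group itself is selected by the LP.

Section 2 states the results and Section 3 proves them. Section 4 lists what remains open. We first recall the classical tool on which the proofs rest.

### Gomory's Group Relaxation

Let $J$ be an optimal basis of the LP relaxation. Put $B=A_J$, $y=c_JB^{-1}$ and $\bar c=c-yA\ge0$. The group $G=\mathbb Z^m/B\mathbb Z^m$ has order $D=|\det B|$, and we write $\equiv$ for equality in $G$. Following Gomory (1965), let
$$\zeta(g)=\min\{\bar cx: x\in\mathbb Z_+^n,\ x_J=0,\ Ax\equiv g\}.$$
This function is subadditive on $G$. Since $A\ge0$, allowing columns outside $E$ does not change the maximum in Definition 1. Therefore
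$$F_\alpha(b)=z^{LP}+\min\{\bar cx+(\alpha-y)s: Ax+s=b,\ x\in\mathbb Z^n_+,\ s\in\mathbb Z^m_+\}.\tag{1}$$
In particular, for $\lambda>0$,
$$F_{y+\lambda\mathbf 1}(b)\ge z^{LP}+\min_{s\in\mathbb Z^m_+}\{\zeta(b-s)+\lambda\mathbf 1s\}.\tag{2}$$
Conversely, suppose that $x_J=0$, that $Ax+s\equiv b$, and that $b-Ax-s$ lies in the cone of $B$. Then the basic variables complete $(x,s)$ to a feasible solution of (1) at no reduced cost.

## 2 The Bounds from $k$ Generators

Let $m\ge1$ and $R\ge2$, and put $H=R\sqrt m$ and $L=\log H$. All of the following data are independent.

- The entries of $A$ are uniform on $\{0,\dots,R-1\}$.
- The costs $c_j$ are exponential with mean $n$.
- The entries of $b$ are uniform on $\{U+1,\dots,U+V\}$.

The mean of the costs only fixes the unit. We consider any sequence of integer parameters with
$$H\to\infty,\qquad n\ge m^2L^3,\qquad V\ge Rm^6L^5,\qquad U\ge16\sqrt m\,V.\tag{3}$$
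An event holds *with high probability* (w.h.p.) if its probability tends to 1. Define
$$T(\kappa)=\frac{3}{2\pi^2}\,m^2\log^2\kappa,\qquad \kappa(k)=\min\{H,\max\{1,k/m^{3/2}\}\}.$$

**Theorem 1 (Share of the gap).** *In this model, under (3), w.h.p. the IP is feasible and*
$$z^{IP}-z^{LP}=(1+o(1))\,\frac{3}{2\pi^2}\,m^2\log^2(R\sqrt m).$$
*Moreover, w.h.p., uniformly for $0\le k\le n/40$,*
$$\frac{z_k-z^{LP}}{z^{IP}-z^{LP}}=\left(\frac{\log\kappa(k)}{\log H}\right)^2+o(1).$$

The proof shows that raising all LP dual prices by a common amount is asymptotically the best use of $k$ generators.

Closing almost all of the gap could be much cheaper than closing all of it. The next theorem shows that the two tasks have the same exponent. Let $k^*$ be the least value of $|E(\alpha)|$ over all generator OSFs.

**Theorem 2 (Exact optimality).** *In this model, under (3), for every fixed $\varepsilon>0$ w.h.p.*
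$$\min\{n/40,\ Rm^2H^{-\varepsilon}\}\le k^*\le Rm^2L^4 .$$
*In particular, $k^*=(Rm^2)^{1+o(1)}$ if $n\ge Rm^2$.*

Replacing $c$ by $c+wA$ only translates $\alpha$ by $w$. Both theorems therefore also hold for costs that are a linear function of the column plus exponential noise.

### 2.1 Comparison with Reduced Cost Fixing

The usual way to certify the bound $z^{LP}+t$ is to discard the columns with $\bar c_j\ge t$ and solve the remaining IP. Let $t$ be a fixed share $\beta^2$ of the gap, $0<\beta<1$. By Lemma 2(b) below, $(1+o(1))\beta^2T(H)$ columns remain. For $n\ge Rm^2L^3$, Theorem 1 gives the following comparison.

| | generators needed | columns left by fixing |
|---|---|---|
| 0/1 matrices, $m\to\infty$ | $m^{(3+\beta)/2+o(1)}$ | $\Theta(m^2\log^2m)$ |
| fixed $m$, $R\to\infty$ | $R^{\beta+o(1)}$ | $\Theta(\log^2R)$ |

Generator functions thus need polynomially fewer columns on 0/1 matrices. With few rows they need a number of columns exponential in the bit length of the coefficients, whereas fixing needs a quadratic number.

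## 3 Proof Methodology

We first study the LP relaxation and sums of random columns in $G$. The main argument then has three stages. In stage 1 we bound $z_k$ from below by counting the group elements that have a cheap representation. In stage 2 we show that at a slightly larger cost every element has one. This bounds $F_\alpha(b)$ from above for all $\alpha$ at once. In stage 3 we show that $\zeta$ is sharply concentrated, which yields an OSF.

We write $C$ and $\eta$ for large and small positive absolute constants, whose values may change. The Euclidean norm is $\|\cdot\|$, so $\|a_j\|\le H$. Note that $\log 2m\le2L$. The $i$th cheapest column is $a_{(i)}$, with cost $c_{(i)}$ and reduced cost $\bar c_{(i)}$. Put
$$n_0=\lceil mL^{0.1}\rceil,\qquad n_1=\lceil mL^{0.9}\rceil .$$

### 3.1 The LP Relaxation

Let $\mathcal Q=[U-V,U+2V]^m$ and $N(v)=R\max\{\|v\|,|v\mathbf 1|\}$.

**Lemma 1.** *W.h.p. the following holds for all $n_0\le i\le n$ and all $v\in\mathbb R^m$. If $vd\ge0$ for some $d\in\mathcal Q$, then at least $i/16$ of the $i$ cheapest columns satisfy $va_j\ge N(v)/16$.*

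*Proof.* For a random column $a$, the variable $Z=v(a-\mathbb Ea)$ is symmetric, with $\mathbb EZ^2\ge R^2\|v\|^2/16$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge R\|v\|/8)\ge3/32$.

By Vapnik and Chervonenkis (1971), the frequencies of all half-spaces among $i$ independent points are within $1/32$ of their probabilities, except with probability $8(ei/(m+1))^{m+1}e^{-\eta i}$. Since $n_0/m\to\infty$, these bounds sum to $o(1)$ over $i\ge n_0$. So at least $i/16$ of the columns have $Z\ge R\|v\|/8$.

By (3), $\|d-U\mathbf 1\|\le U/8$. Hence $vd\ge0$ implies $v\mathbf 1\ge-\|v\|/8$. The claim follows from $va=Z+\frac{R-1}2v\mathbf 1$. ∎

By Lemma 1 and Farkas' lemma, w.h.p. the cone of the $n_0$ cheapest columns contains $\mathcal Q$. Almost surely no basis has a nonbasic column with zero reduced cost. We break primal ties by a lexicographic perturbation of $b$. The optimal basis $J$ is then the unique basis that is both lexicographically feasible and dual feasible.

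The first of these conditions does not involve $c$. As in Dyer et al. (1986), memorylessness shows that, given $(A,b,J,c_J)$,
$$\bar c_j=\xi_j+\max\{0,-ya_j\}\qquad(j\notin J),\tag{4}$$
where the $\xi_j$ are independent and exponential with mean $n$. A nonbasic column of $E(y+\lambda\mathbf 1)$ has $\xi_j<\lambda mR$. Consequently, if $\lambda R\to\infty$, then w.h.p.
$$|E(y+\lambda\mathbf 1)|\le2\lambda mR.\tag{5}$$

**Lemma 2.** *W.h.p. the following hold.*

*(a) $N(y)\le Cn_0$.*

*(b) $J$ is also the optimal basis of the LP on the $n_1$ cheapest columns. Uniformly in $i$, we have $\bar c_{(i)}\ge(1-o(1))i$ for $i>n_1$, and $\bar c_{(i)}=(1+o(1))i$ for $n_1<i\le m^2L^2$.*

*(c) $(H/L)^m\le D\le H^m$.*

*(d) All nonbasic reduced costs are at least $1/L$, and the cone of $B$ contains the ball of radius $\rho=Hm^2L^3$ around $b$.*

*Proof.* (a) The spacings $c_{(i)}-c_{(i-1)}$ are independent exponentials with means $n/(n-i+1)$. By the strong law of large numbers, w.h.p.
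$$(1-o(1))\,i\le c_{(i)}\le(1+o(1))\frac{ni}{n-i+1}\qquad(i\ge n_0).\tag{6}$$
Let $v$ be an optimal dual vector for a right-hand side $d\in\mathcal Q$ and any column set containing the $n_0$ cheapest columns. Then $vd\ge0$, so Lemma 1 gives $N(v)\le16c_{(n_0)}\le Cn_0$.

(b) Let $v$ be the dual vector of the optimal basis on the $n_1$ cheapest columns. It is independent of the $a_{(i)}$ with $i>n_1$. Hoeffding's inequality gives $|va_{(i)}|\le N(v)(1+\sqrt{\log i})$ except with probability $2/i^2$. Since $N(v)\le Cn_0$ and $n_0\sqrt{\log n_1}=o(n_1)$, w.h.p. $|va_{(i)}|=o(i)$ for all $i>n_1$. By (6), $v$ is dual feasible for all columns, and the reduced costs are as stated.

(c) The upper bound is Hadamard's inequality. For the lower bound, fix $b$ and a matrix $A$ for which Lemma 1 holds with $i=n$. Let $I$ be a feasible basis. Substituting $c_I=vA_I$, the probability that $I$ is dual feasible equals
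$$\frac{|\det A_I|}{n^m}\int_{vA_I\ge0}\exp\Big(-\frac1n\sum_{j=1}^n\max\{0,va_j\}\Big)\,dv .$$
On this domain $vb\ge0$, so the integrand is at most $e^{-R\|v\|/256}$. The integral is therefore at most $m!(256/R)^m$ times the volume of the unit ball, hence at most $m!(C/H)^m$. There are at most $n^m/m!$ bases. Those with $|\det A_I|<(H/L)^m$ thus have total probability at most $(C/L)^m=o(1)$.

(d) The first claim follows from (4). For the second we show that a basis change near $b$ would force a large kink in the LP value function $\phi$, and that such kinks are rare. Kelner and Spielman (2006) use a similar idea to count shadow edges.

By the proof of (a), $\phi$ is $(Cn_0/R)$-Lipschitz on $\mathcal Q$, on an event that depends only on $A$ and $c$. Fix such $A$ and $c$. Put $h=\lceil2\sqrt m\rho\rceil\le V$, and for the unit vectors $e_r$ let
$$\Delta_r=\phi(b+he_r)+\phi(b-he_r)-2\phi(b)\ge0 .$$
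The sum over the values of $b_r$ telescopes, so $\mathbb E\Delta_r\le Ch^2n_0/(RV)$.

Suppose that the ball is not contained in the cone. Then some unit vector $\nu$ has $\nu B\ge0$ and $\nu b<\rho$. For a suitable $r$ and sign, $d=b\pm he_r$ has $\nu d\le-\rho$. Every nonnegative solution of $Ax=d$ then has $\sum_{j\notin J}x_j\ge\rho/H$, so $\phi(d)-yd\ge\rho/(HL)$. The function $d\mapsto\phi(d)-yd$ is nonnegative and vanishes at $b$. Hence $\Delta_r\ge\rho/(HL)$. By Markov's inequality this happens for some $r$ with probability at most
$$m\cdot\frac{Ch^2n_0}{RV}\cdot\frac{HL}{\rho}\le\frac{CRm^6L^{4.1}}V=o(1).\qquad∎$$

We call the columns $a_{(i)}$ with $i>n_1$ *fresh*. They are independent of the optimal basis of the restricted LP, which w.h.p. is $J$. When proving that an event about $B$ and the fresh columns holds w.h.p., we may therefore regard $B$ as fixed and the fresh columns as independent and uniform.

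**Lemma 3.** *Attach to each dual feasible basis a subset of its group, depending only on $A$ and $c$. If the set attached to $J$ has density $o(1)$ w.h.p., then w.h.p. it does not contain the class of $b$.*

*Proof.* Fix $A$ and $c$. The cones of the dual feasible bases $I$ have disjoint interiors. The cone of $I$ is tiled by the cells $A_I(p+[0,1)^m)$, $p\in\mathbb Z^m_+$. Each cell has volume $|\det A_I|$ and contains exactly one integer point of each class. The cells that meet the range of $b$ have total volume at most $(V+2mR)^m\le2V^m$. So attached sets of density at most $\delta$ account for at most $2\delta V^m$ of the $V^m$ values of $b$. ∎

### 3.2 Sums of Random Columns in the Group

Here $B$ is any nonsingular integer matrix whose columns have norm at most $H$. Let $\Lambda=\{\theta\in\mathbb R^m:\theta B\in\mathbb Z^m\}$. The characters of $G$ are the maps $g\mapsto e^{2\pi i\theta g}$ with $\theta\in\Lambda\cap[-\frac12,\frac12)^m$. With $\vartheta(t)=\sum_{p\in\mathbb Z}e^{-\pi p^2t^2}$ we have
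$$\sum_{\theta\in\Lambda}e^{-\pi\sigma^2\|\theta-w\|^2}\le\vartheta(\sigma/H)^m\qquad(w\in\mathbb R^m,\ \sigma>0).\tag{7}$$
This is the Gram–Schmidt smoothing bound, cf. Gentry et al. (2008). To verify it, choose orthonormal coordinates in which $B$ is upper triangular. Given the preceding coordinates of $\theta$, the next one ranges over a progression with step at least $1/H$. By Poisson summation, a Gaussian sum over a progression is largest when the progression contains the center. Summing over the coordinates in reverse order gives (7).

Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Let $\psi_\ell(t)=|\mathbb Ee^{2\pi itX}|$ for $X$ uniform on $\{0,\dots,\ell-1\}$. There is an absolute constant $\eta_0>0$ such that
$$\psi_\ell(t)\le\frac1{2\ell\langle t\rangle},\qquad \psi_R(t)\le(1+R^2\langle t\rangle^2)^{-\eta_0}.\tag{8}$$
The first bound comes from summing a geometric series, and it implies the second when $R\langle t\rangle\ge3/4$. Otherwise, for an independent copy $X'$, we have $1-\psi_R(t)^2=2\,\mathbb E\sin^2(\pi t(X-X'))\ge\eta R^2\langle t\rangle^2$.

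For a random $Y\in\mathbb Z^m$ put $M(Y)=D\max_g\Pr(Y\equiv g)$. Adding an independent vector to $Y$ does not increase $M(Y)$.

**Lemma 4.** *(a) If $s,s'$ are independent and uniform on $\{0,\dots,\ell-1\}^m$, then $M(s-s')\le C^m(1+H/\ell)^m$.*

*(b) If $Y$ is a sum, with fixed signs, of $h_0=\lceil m/\eta_0\rceil$ independent random columns, then $M(Y)\le C^m$.*

*(c) Let $Y$ be a sum, with fixed signs, of $h$ vectors $a+Qa'$, where $Q$ is a positive integer and all $2h$ columns are independent. Put $\omega=\min\{hQ^2/m,\ h/Q^2\}$. If $\omega/\log2m\to\infty$, then $M(Y)\le1+o(1)$.*

*Proof.* In each case the coordinates are independent and identically distributed. Suppose that on $[-\frac12,\frac12]$ their Fourier transform has modulus at most $e^{-\pi\sigma^2t^2}+f(|t|)$, with $f$ nonnegative and nonincreasing. For $p/\sigma\le|t|\le(p+1)/\sigma$,
$$f(|t|)\le e^\pi f(p/\sigma)\,e^{-\pi\sigma^2(|t|-p/\sigma)^2}.$$
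So the modulus is bounded by a nonnegative combination of shifted Gaussians. Apply Fourier inversion on $G$, expand the product over the coordinates, and use (7) on each term. This gives
$$M(Y)\le\vartheta(\sigma/H)^m\Big(1+2e^\pi\sum_{p\ge0}f(p/\sigma)\Big)^m .$$

For (a), take $\sigma=H$ and $f(t)=\min\{1,(2\ell t)^{-2}\}$. For (b), take $\sigma=H$ and $f(t)=(1+R^2t^2)^{-m}$, so that $f(p/H)\le1/(1+p^2)$.

In (c) the modulus is $\psi_R(t)^h\psi_R(Qt)^h$. If $|t|\le1/(QR)$, the second factor is at most $2^{-\eta_0\omega H^2t^2}$. We define $\sigma$ so that this equals $e^{-\pi\sigma^2t^2}$. For larger $|t|$ the first factor is at most
$$\frac{(1+Q^{-2})^{1-\eta_0h}}{1+R^2t^2}\le\frac{2^{1-\eta_0\omega}}{1+R^2t^2}=:f(|t|).$$
Then $\sum_pf(p/\sigma)=O(2^{-\eta_0\omega}\sqrt{m\omega})=o(1/m)$ and $\vartheta(\sigma/H)=1+o(1/m)$. ∎

### 3.3 Stage 1: A Lower Bound by Counting

**Proposition 1.** *Fix $0<\varepsilon<1/2$. Let $H^\varepsilon\le\kappa\le H$, $\lambda=m\kappa/(2H)$ and $\alpha=y+\lambda\mathbf 1$. W.h.p. $|E(\alpha)|\le\kappa m^{3/2}$ and $F_\alpha(b)\ge z^{LP}+(1-\varepsilon)T(\kappa)$.*

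*Proof.* The first claim is (5). Put $t=(1-\varepsilon)T(\kappa)$. Let $S$ be the set of $g\in G$ such that $\zeta(g-s)+\lambda\mathbf 1s\le t$ for some $s\in\mathbb Z^m_+$. Counting the pairs $(x,s)$ of cost at most $t$ gives, for every $\beta>0$,
$$|S|\le e^{\beta t}\,(1-e^{-\beta\lambda})^{-m}\prod_{j\notin J}(1-e^{-\beta\bar c_j})^{-1}.$$
Take $\beta=\pi^2/(3m\log\kappa)$. The first factor is $\kappa^{(1-\varepsilon)m/2}$. The second is at most $(1+1/(\beta\lambda))^m\le(HL/\kappa)^m$.

By (4), the logarithm of the product is at most $-\sum_j\log(1-e^{-\beta\xi_j})$. Each $\xi_j$ has density at most $1/n$. So this sum has variance $O(1/\beta)$ and mean at most
$$-\int_0^\infty\log(1-e^{-\beta u})\,du=\frac{\pi^2}{6\beta}=\frac m2\log\kappa .$$
By Chebyshev's inequality the product is at most $\kappa^{(1+o(1))m/2}$ w.h.p. Hence $|S|\le(HL)^m\kappa^{-\varepsilon m/3}$, which is $o(D)$ by Lemma 2(c). By Lemma 3, w.h.p. $b\notin S$. Now apply (2). ∎

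### 3.4 Stage 2: An Upper Bound by Covering the Group

**Proposition 2.** *Fix $0<\varepsilon<1/2$. Let $1\le\kappa\le H$ and $\ell=\lceil H/\kappa\rceil$. W.h.p. every $g\in G$ has a representation*
$$g\equiv\sum_{i>n_1}x_ia_{(i)}+s,\qquad x_i\in\mathbb Z_+,\quad s\in\{0,\dots,\ell-1\}^m,$$
*whose weight $\sum_i ix_i$ is at most $T(\kappa)+\varepsilon m^2L^2$.*

*Proof.* We cover $G$ in three steps. Step 1 uses the columns with $i>2n_1$. Steps 2 and 3 use disjoint batches of columns with $n_1<i\le2n_1$, whose multiplicities add up to $o(n_1)$. So there are enough such columns, and they add only $o(m^2L^2)$ to the weight.

*Step 1: a set of density $L^{-m}$.* Let $P(t)$ be the set of nonnegative integer sequences $x$ with $\sum_{j\ge1}jx_j\le t$. These encode the partitions of the integers up to $t$. By Hardy and Ramanujan (1918), $\log|P(t)|\sim\pi\sqrt{2t/3}$ as $t\to\infty$. Take $t=T(\kappa)+\varepsilon m^2L^2/2$. Then $\pi\sqrt{2t/3}\ge m\log\kappa+\varepsilon mL$.

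Division with remainder shows that at least $|P(t)|/|P(t/q)|$ members of $P(t)$ have all entries below $q$. For a large constant $q=q(\varepsilon)$, this is at least $\kappa^me^{\varepsilon mL/2}$.

Put $d=qh_0=O(m)$. The positions where two members differ have sum at most $2t$, and there are at most $(2t)^r/r!^2$ such sets of $r$ positions. Hence each of our sequences is within Hamming distance $d$ of at most
$$(d+1)(2e^2qt/d^2)^d=e^{O(m\log L)}$$
of them. Greedy selection gives a family $\mathcal X$ of at least $\kappa^m$ sequences, with entries below $q$ and pairwise distances above $d$. Assign position $j$ to the column $a_{(2n_1+j)}$. A sequence has at most $\sqrt{2t}$ nonzero entries, so its weight is at most $t+2n_1q\sqrt{2t}=t+o(m^2L^2)$.

Draw $(x,s)$ and $(x',s')$ independently and uniformly from $\mathcal X\times\{0,\dots,\ell-1\}^m$. We bound the probability that they represent the same element. By Lemma 4(a), the case $x=x'$ contributes at most $\kappa^{-m}(C\kappa)^m/D$. If $x\ne x'$, then $|x_j-x'_j|$ takes a common value $1\le q'<q$ on at least $h_0$ positions. Multiplication by $q'$ on $G$ has a kernel of size at most $q^m$, because $G$ is generated by $m$ elements. By Lemma 4(b), this case contributes at most $(Cq)^m/D$.

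By Markov's inequality, w.h.p. the collision probability given the columns is at most $L^m/D$. By the Cauchy–Schwarz inequality, the represented set $S$ then has density $p\ge L^{-m}$.

*Step 2: density $1-o(1)$.* Let $h=\lceil m\sqrt L\rceil$ and $Q=\lceil(\log2m)^{1/3}\rceil$. Form $h$ vectors $v_i=a+Qa'$ from unused columns. The total multiplicity is $O(mL^{5/6})$. Greedy selection gives $W\subseteq\{0,1\}^h$ with pairwise distances at least $h/4$ and $|W|\ge e^{h/8}$. Thus $|W|p\to\infty$.

For uniform $g\in G$, let $Z$ count the $w\in W$ with $g-\sum w_iv_i\in S$. Then $\mathbb EZ=|W|p$. Lemma 4(c) applies to $\sum(w_i-w_i')v_i$ for all $w\ne w'$, so
$$\mathbb EZ^2\le|W|p+(1+o(1))(|W|p)^2 .$$
Hence $\Pr(Z=0)=o(1)$, and w.h.p. the elements not yet represented have density $o(1)$.

*Step 3: the whole group.* We use the squaring argument of Erdős and Rényi (1965). Let $h=\lceil\sqrt m\,L^{1/4}\log2m\rceil$ and $Q=\lceil m^{1/4}\rceil$. In each round let $v$ be a sum of $h$ new vectors $a+Qa'$, and replace the represented set $S$ by $S\cup(S+v)$.

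By Lemma 4(c), $M(v)\le2$. If the missing density is $\delta$, its expected new value is therefore at most $2\delta^2$. So the new value is at most $\delta^{3/2}$, except with probability $2\sqrt\delta$. Starting from $\delta=o(1)$, these failure probabilities sum to $o(1)$. After $O(\log(mL))$ rounds the missing density is below $e^{-mL}\le1/D$, so nothing is missing. The total multiplicity is $O(mL^{1/4}\log L)$. ∎

*Proof of Theorem 1.* By Lemma 2(b), the representations in Proposition 2 have reduced cost at most $T(\kappa)+2\varepsilon m^2L^2$. They also satisfy $\sum x_i\le m^2L^2/n_1\le mL^{1.1}$. Thus $\|Ax+s\|\le\rho$ whenever $0\le s\le2\ell\mathbf 1$. By Lemma 2(d), any such pair with $Ax+s\equiv b$ can be completed to a feasible solution of (1).

Take $\kappa=H$, so that $\ell=1$ and $s=0$. This shows that the IP is feasible and that $z^{IP}-z^{LP}\le T(H)+2\varepsilon m^2L^2$. Proposition 1 with $\kappa=H$ gives the matching lower bound. This proves the first claim.

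Now fix a sequence $k\le n/40$ and let $\kappa=\kappa(k)$. We show that
$$z_k-z^{LP}=T(\kappa)+o(m^2L^2).\tag{9}$$
The lower bound follows from Proposition 1 if $\kappa\ge H^\varepsilon$, and from $z_k\ge z^{LP}$ otherwise. If $k\ge Rm^2$, the upper bound follows from $z_k\le z^{IP}$. So assume $k<Rm^2$, which gives $k\le\kappa m^{3/2}$.

Consider any $\alpha$ with $|E(\alpha)|\le k$. If $\alpha b<0$, then $F_\alpha(b)\le\alpha b<z^{LP}$. Otherwise apply Lemma 1 with $i=\max\{n_0,16(k+1)\}\le n/2$. It supplies more than $k$ columns, so one of them is not a generator. Hence $N(\alpha)\le16c_{(i)}$. By (6) and Lemma 2(a), the vector $u=\alpha-y$ satisfies
$$u\mathbf 1\le C(k+n_0)/R .$$

The entries of $u$ may have both signs, so we choose the slack accordingly. Let $s^0_r=\ell$ if $u_r<0$, and $s^0_r=0$ otherwise. Represent $b-s^0\equiv Ax+s'$ by Proposition 2, and put $s=s^0+s'$. Then $u_rs_r\le\ell u_r$ for every $r$. Since $\ell\le2H/\kappa$,
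$$us\le\ell\,u\mathbf 1\le C\sqrt m\,(k+n_0)/\kappa\le C(m^2+\sqrt m\,n_0)=o(m^2L^2).$$
Now (1) gives $F_\alpha(b)\le z^{LP}+T(\kappa)+3\varepsilon m^2L^2$. Proposition 2 covers all of $G$, so this holds for all such $\alpha$ simultaneously. As $\varepsilon$ is arbitrary, (9) follows.

For uniformity in $k$, split the range of $k$ into $O(1/\varepsilon)$ intervals on which $T(\kappa(k))/T(H)$ varies by at most $\varepsilon$. Apply (9) at their endpoints and use the monotonicity of $z_k$. ∎

### 3.5 Stage 3: Obtaining a Generator Optimal Subadditive Function

The error term in (9) is too large to show that $s=0$ is optimal in (2). Instead we show that the cheap group elements generate an expander. For most characters this is the argument of Alon and Roichman (1994). The characters close to the origin are detected only by large multiples of columns. There are few such characters, however, so a small number of columns with very low reduced cost suffices for them.

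**Proposition 3.** *W.h.p. there is a probability distribution on $\{g:\zeta(g)\le CmL\}$ such that $\mathbb E\cos(2\pi\theta g)\le1-\eta/L$ for every nontrivial character $\theta$.*

*Proof.* We construct $O(L)$ distributions on this set such that each $\theta\ne0$ has $\mathbb E\cos(2\pi\theta g)\le1-\eta$ for at least one of them. Their average is then as required. Call $\theta$ *long* if $R\|\theta\|\ge\eta_1$, and *short* if $0<R\|\theta\|<\eta_1$. The absolute constant $\eta_1\le1/40$ is fixed below.

*Long characters.* By (8), a random column $a$ satisfies $|\mathbb Ee^{2\pi i\theta a}|\le(1+\eta_1^2)^{-\eta_0}<1$. Take the uniform distribution on the first $\lceil CmL\rceil$ fresh columns. By Hoeffding's inequality and $D\le e^{mL}$, w.h.p. it serves all long characters. By Lemma 2(b), these columns have reduced cost $O(mL)$.

*Counting short characters.* For $q=1,2,4,\dots$, call a short $\theta$ *$q$-flat* if $\Pr(\langle\theta a\rangle\le1/(4q))\ge1/40$ for a random column $a$. By Chebyshev's inequality, $\Pr(|\theta a-\mathbb E\theta a|\ge1/4)\le1/80$. So if $\theta$ is $q$-flat, then $\theta a$ lies in a single interval of length $1/(2q)$ with probability at least $1/80$.

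Esseen (1968) proved that a sum of independent variables $X_r$ lies in a given interval of length $\delta$ with probability at most
$$C\Big(\sum_r\mathbb E\min\{1,(X_r-X_r')^2/\delta^2\}\Big)^{-1/2},$$
where $X_r'$ is an independent copy of $X_r$. Two independent entries of $A$ differ by at least $R/4$ with probability at least $\eta$. So there is an absolute integer $C_1$ such that every $q$-flat $\theta$ satisfies
$$\sum_r\min\{1,(qR\theta_r)^2\}\le C_1.\tag{10}$$
In particular, at most $C_1$ coordinates have $|\theta_r|\ge1/(qR)$, and the others form a vector of norm at most $\sqrt{C_1}/(qR)$.

Fix $\eta_1\le1/(2C_1)$. Then a $q$-flat $\theta$ has $|\theta a_j|\le\frac12+\sqrt{C_1m}/q$ for every column. Since $\theta B$ is a nonzero integer vector, this forces $q\le2\sqrt{C_1m}$. Let $q(\theta)$ be the least power of two for which $\theta$ is not flat. We have shown that $q(\theta)\le C\sqrt m$, so it takes $O(L)$ values.

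Round each coordinate of a $q$-flat $\theta$ toward zero to a multiple of $1/(qR)$. By (10), there are at most $(3mq)^{C_1}$ possible results $w$, and $\|\theta-w\|^2\le C_1/(qR)^2$. Apply (7) with $\sigma^2=H^2\log2m$, for which its right-hand side is $O(1)$. It shows that each $w$ arises from at most $C\exp(\pi C_1m\log(2m)/q^2)$ characters. A character with $q(\theta)=q\ge2$ is $q/2$-flat. Using $D\le e^{mL}$ for $q=1$, we obtain
$$|\{\theta\text{ short}:q(\theta)=q\}|\le e^{C_2mL/q}\tag{11}$$
for an absolute constant $C_2$.

*Distributions for short characters.* Call column $j$ *good* for $\theta$ if $ya_j\ge0$ and $\langle\theta a_j\rangle>1/(4q(\theta))$. Such a column is nonbasic. By Lemma 1, at least $n/16$ columns meet the first condition. A fresh column violates the second with probability below $1/40$. Since $n/(mL)\to\infty$, Hoeffding's inequality shows that w.h.p., for every short $\theta$, at most $n/32$ columns violate it. Thus every short $\theta$ has at least $n/32$ good columns.

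This event is determined by $(A,b,J,c_J)$, so we may condition on these data and use (4). For each value $q$ of $q(\theta)$, put
$$h_q=C_3mL/q,\qquad K_q=\{j\notin J: ya_j\ge0,\ \xi_j\le h_q\}.$$
By Chernoff's bound, $|K_q|\le2h_q$, and $K_q$ contains at least $h_q/128$ good columns for a given $\theta$, except with probability $2e^{-h_q/512}$. Take $C_3=512(C_2+1)$. By (11), the total failure probability over all short $\theta$, each with its own $q=q(\theta)$, is at most $\sum_q2e^{-mL/q}=o(1)$.

Let $g=pa_j$, with $j$ uniform on $K_q$ and $p$ uniform on $\{0,\dots,4q-1\}$. Then $\zeta(g)\le4qh_q=O(mL)$. If $q=q(\theta)$ and $j$ is good for $\theta$, then $\psi_{4q}(\theta a_j)\le1/2$ by (8). Hence $\mathbb E\cos(2\pi\theta g)\le1-1/512$. ∎

*Proof of Theorem 2.* The lower bound follows from Theorem 1. For the upper bound we pass from expansion to concentration, as in Alon and Milman (1985).

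Write $\tau=CmL$ and $\gamma=\eta/L$ for the bounds in Proposition 3. Let $f(t)$ be the density of $S=\{g:\zeta(g)\le t\}$. For $g$ drawn from the distribution of Proposition 3, Parseval's identity shows that $S\cap(S+g)$ has expected density at most $f(t)-\gamma f(t)(1-f(t))$. By subadditivity, $\zeta\le t+\tau$ on $S\cup(S+g)$. Therefore
$$f(t+\tau)\ge f(t)+\gamma f(t)(1-f(t)).$$
Let $t^*$ be the least $t$ with $f(t)\ge1/2$. Iterating on both sides of $t^*$ gives
$$\max\{f(t^*-r),\ 1-f(t^*+r)\}\le e^{-\eta r/(mL^2)}\qquad(r>0).$$

Take $\lambda=mL^4/2$, and let $\delta$ be this bound at $r=\lambda/2$. Then $\delta=e^{-\eta L^2/4}=o(1/m)$. Suppose that $\zeta(g)>\zeta(g-s)+\lambda\mathbf 1s$ for some nonzero $s\in\mathbb Z^m_+$. Then either $\zeta(g)>t^*+\lambda/2$ or $\zeta(g-s)\le t^*-\lambda\mathbf 1s/2$. The density of such $g$ is at most
$$\delta+\sum_{s\ne0}\delta^{\mathbf 1s}=\delta+(1-\delta)^{-m}-1=o(1).$$
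By Lemma 3, w.h.p. $b$ is not among them. Then (2) gives $F_{y+\lambda\mathbf 1}(b)\ge z^{LP}+\zeta(b)$.

By Theorem 1, $\zeta(b)\le z^{IP}-z^{LP}\le m^2L^2$. By Lemma 2(d), a vector $x$ attaining $\zeta(b)$ has $\sum x_j\le m^2L^3$, so $\|Ax\|\le\rho$ and $x$ can be completed to a feasible solution of the IP. Hence $z^{IP}\le z^{LP}+\zeta(b)$, and $F_{y+\lambda\mathbf 1}$ is an OSF. By (5), it has at most $Rm^2L^4$ generators. ∎

## 4 Concluding Remarks

The constant $3/(2\pi^2)$ and the square in Theorem 1 both come from the partition function, because the $i$th cheapest column has reduced cost about $i$. The threshold $m^{3/2}$ comes from the slack variables in (1). With $k$ generators, $m^{3/2}\le k\le Rm^2$, each slack can take about $Rm^2/k$ values at negligible cost, while the group has about $R\sqrt m$ elements per row. The columns must make up the ratio $k/m^{3/2}$.

We have not determined the logarithmic factors in $k^*$, and we have not optimized the lower bound on $V$ in (3). The proofs need $b$ to lie deep inside the cone of the optimal basis. The behavior of $z_k$ for small right-hand sides or sparse matrices requires a different argument.
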